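# On the Possibility of Learning to Cooperate with Rationally Adaptive Partners in Repeated Games

Claude

*Autonomous unpublished manuscript*

## Abstract

No algorithm can learn to cooperate with every adaptive partner, even if that partner eventually forgives all mistakes. Loftin and Oliehoek, who proved this, asked whether learning becomes possible when the partner adapts rationally, for instance by reasoning in a cognitive hierarchy. We show that it does. A single strategy has no adaptive regret against Bayesian partners with unknown payoffs, discount factors, priors and depths of reasoning. The partner's prior need only contain a small diffuse component on stationary strategies, and the partner must be either myopic or slightly noisy. Against each expert in a fixed list, the average regret can be made to decay as $(\log T)^{-1+o(1)}$, and this rate is optimal. For fully cooperative games we determine exactly which hierarchies of such partners are learnable. With any positive amount of noise all levels are, while for noiseless partners who care at all about the future, learning is already impossible at level two. Finally, against logit partners with a simplicity prior, one strategy earns as much as the best publicly announced commitment to any strategy of the repeated game.

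## 1. Introduction

Two agents, Alice and Bob, play a matrix game repeatedly, and we must choose Alice's strategy without knowing Bob's. Because Bob adapts, Alice can find out what a course of action is worth only by following it until his behavior settles. Loftin and Oliehoek (2022) showed that Bob can keep postponing this moment, so that every strategy for Alice fails against some forgiving partner. They also observed that the usual remedy, a fixed or slowly growing evaluation horizon, excludes even fictitious play. They proposed assuming instead that Bob is hierarchically or computationally rational, and left open whether any algorithm has regret guarantees under such an assumption.

We answer this question. Our main result, Theorem 4.2, gives one strategy for Alice that does as well as her best stationary strategy against Bayesian partners at every level of the cognitive hierarchy. Bob's prior must give some weight to a diffuse distribution over stationary strategies, and is otherwise arbitrary. It may assign probability $0.99$ to Alice's actual algorithm, or probability zero. The circular requirement that each agent's model contain the other agent therefore does not arise.

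The proof has two parts. First, Bayes' rule limits how long Bob can resist. In $n$ stages he collects only $O(n)$ bits of evidence against a noisy hypothesis, so his evaluation horizon is linear in $n$ however elaborate his other hypotheses are. Second, a linear horizon is enough. Every informative experiment now costs a constant fraction of all the payoff earned so far, and Alice must run infinitely many of them. She can afford this by drawing their starting times at random on a logarithmic scale.

We also show that the limitations of this result are necessary. No deterministic strategy works, no almost-sure guarantee is possible, and the rate cannot be improved beyond factors of $\log\log T$. Bounding Bob's level is not a substitute for noise: exact, far-sighted partners are unlearnable at level two (Theorem 4.3).

Section 4 defines the partners and states the main theorems. Section 5 proves the positive results and Section 6 the negative ones. Section 7 treats computational rationality.

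## 2. Preliminaries

Alice and Bob have finite action sets $A$ and $B$, each with at least two elements, and observe each other's actions. Alice knows her payoff $G:A\times B\to[0,1]$, which we extend bilinearly to mixed actions. Let $\mathcal H_n=(A\times B)^n$, and let $h_t$ be the history after $t$ stages. A strategy maps histories to mixed actions. We identify $x\in\Delta(A)$ with the *stationary* strategy that always plays $x$. The continuation of $\sigma$ after $h$ is $(\sigma|h)(h')=\sigma(hh')$.

Write $\bar G_T=\frac1T\sum_{t\le T}G(a_t,b_t)$. When Alice follows $\pi$ and Bob follows $\phi$, her value is
$$V(\pi,\phi)=\liminf_{T\to\infty}\mathrm E_{\pi,\phi}[\bar G_T].$$
Her *adaptive regret* with respect to a set $E$ of expert strategies is $\sup_{e\in E}V(e,\phi)-V(\pi,\phi)$. She has *no adaptive regret* if this is at most zero. The finite-time regret to one expert is
$$r_T(\pi,e,\phi)=\mathrm E_{e,\phi}[\bar G_T]-\mathrm E_{\pi,\phi}[\bar G_T].$$

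The *likelihood* of $h\in\mathcal H_n$ under a strategy $\sigma$ of Alice is $L_\sigma(h)=\prod_{t\le n}\sigma(a_t\mid h_{t-1})$. A distribution $\nu$ over her strategies is equivalent to a single strategy $\rho$ with $L_\rho=\int L_\sigma\,d\nu(\sigma)$. Alice may therefore randomize over strategies. If $\nu$ is Bob's prior, we call $\rho$ his *belief*. His posterior after $h$ is then represented by $\rho|h$.

Let $\|\cdot-\cdot\|$ be total variation distance, and let $P^d_{\sigma,\psi}$ be the law of $h_d$ under $(\sigma,\psi)$. For $\gamma\in[0,1)$, with $0^0=1$, define
$$D_d(\sigma,\sigma')=\sup_\psi\|P^d_{\sigma,\psi}-P^d_{\sigma',\psi}\|,\qquad D^\gamma=\sum_{d\ge1}\gamma^{d-1}D_d .$$
Coupling two plays optimally until they first differ gives
$$\|P^d_{\sigma,\psi}-P^d_{\sigma,\psi'}\|\le \mathrm E_{\sigma,\psi}\sum_{t<d}\|\psi(h_t)-\psi'(h_t)\|. \tag{1}$$
The same inequality with the players exchanged gives
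$$D^\gamma(\sigma,\sigma')\le(1-\gamma)^{-2}\sup_h\|\sigma(h)-\sigma'(h)\|. \tag{2}$$

## 3. Related Work

Guarantees on adaptive regret generally require the partner to forget quickly. De Farias and Megiddo (2003) assume a fixed evaluation horizon, and Poland and Hutter (2005) allow it to grow as a small power of time. Work on policy regret assumes bounded or decaying memory (Arora et al., 2012; Liu et al., 2026). Ryabko and Hutter (2008) learn any countable class of environments in which $n$ stages of mistakes can be repaired at cost $o(n)$, and show that linear cost defeats their deterministic policies. Our classes are uncountable and have linear recovery cost. Theorem 6.1 is a quantitative relative of their counterexample that covers randomized learners. Evaluating experts over growing phases is due to de Farias and Megiddo. Random exploration is used to obtain convergence in mean by Leike et al. (2016), whose regret bound needs a countable class and sublinear recovery.

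Several papers learn a commitment against an unknown learner. Haghtalab et al. (2023) assume a myopic partner whose forecasts are calibrated on every time interval, which fictitious play violates. Brown et al. (2023) use exponentially growing phases to find an approximately optimal commitment against a no-regret learner. Ahmadi et al. (2026) treat unknown count-based partners with bounded memory. Our partners may plan ahead, and need not be calibrated, no-regret or forgetful.

Our analysis of Bob's beliefs borrows from the theory of reputation (Fudenberg and Levine, 1989). The relative entropy argument is that of Gossner (2011). Noise was used by Aoyagi (1996) and Celentani et al. (1996) to make a far-sighted opponent learn a history-dependent commitment. Schmidt (1993) showed that without noise an untested fear of punishment can persist, as it does for the dogmatic priors of Leike and Hutter (2015). In these reputation results Alice knows Bob's payoffs and imitates one strategy from the first stage. Here she must discover that strategy through experiments that spoil her reputation. For our impossibility result, the fear of punishment must arise inside a common-payoff hierarchy and survive whatever learning algorithm she uses.

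Finally, rational learning (Kalai and Lehrer, 1993) assumes that actual play is absolutely continuous with respect to each player's belief. We make no such assumption.

## 4. Rationally Adaptive Partners

We model Bob as adapting only by updating his belief. A *choice rule* $F$ maps a strategy that Bob attributes to Alice to a mixed action for Bob. With belief $\rho$, he follows
$$\phi^\rho(h)=F(\rho|h).$$
In particular, $\phi^\sigma$ is how Bob would behave if he knew that Alice follows $\sigma$.

The standard rules come from a payoff matrix $H:A\times B\to[0,1]$, a discount factor $\gamma\in[0,1)$ and a temperature $\tau\ge0$. Let
$$Q(\sigma,b)=\sup_{\psi:\ \psi(\emptyset)=b}\mathrm E_{\sigma,\psi}\sum_{t\ge1}\gamma^{t-1}\big[H(a_t,b_t)+\tau\,\mathrm{Ent}(\psi(h_{t-1}))\big],$$
where $\mathrm{Ent}$ is Shannon entropy.

- The *$\epsilon$-greedy* rule has $\tau=0$. It plays uniformly with probability $\epsilon\in[0,1]$, and otherwise maximizes $Q(\sigma,\cdot)$, breaking ties in a fixed order.
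- The *logit* rule has $\tau>0$, and plays $b$ with probability proportional to $\exp(Q(\sigma,b)/\tau)$.

The game is *fully cooperative* if $H=G$.

### 4.1 Cognitive Hierarchies

We use the hierarchy of Camerer et al. (2004), in the form suggested for repeated games by Loftin and Oliehoek. Level-0 strategies are stationary. A level-$k$ strategy applies a greedy or logit rule to a prior over the other player's strategies of lower levels. A level-1 player believes that their actions have no effect on the other player, and so acts as if $\gamma=0$.

Some restriction on priors is needed. In a pure coordination game, every strategy is a best response to the belief that Alice plays uniformly at random.

**Definition 4.1.** A prior is *grounded* if there are $c,c'>0$ such that, for all $x\in\Delta(A)$ and $r\in(0,1]$, it gives mass at least $cr^{c'}$ to the stationary strategies within sup-norm distance $r$ of $x$. A partner is *grounded* if he is stationary, or applies a greedy or logit rule to a grounded prior.

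Any prior that puts positive weight on a Dirichlet distribution over stationary strategies is grounded.

**Example 1.** Consider the fully cooperative game

| | $b^1$ | $b^2$ |
|---|---|---|
| $a^1$ | $1/2$ | $0$ |
| $a^2$ | $0$ | $1$ |

For $m\ge1$, let $\phi_m$ be the $0$-greedy level-1 partner with a $\mathrm{Beta}(1,m)$ prior on the probability of $a^2$. If Alice has played $a^2$ in $N_t$ of the first $t$ stages, he plays $b^2$ exactly when $(N_t+1)/(t+m+1)>1/3$. This is fictitious play with initial counts. To tell him apart from the stationary partner $b^1$, Alice must have played $a^2$ in about a third or more of all stages so far. A failed attempt is never conclusive, since $m$ may be larger than she supposed.

**Theorem 4.2.** *For every $G$ there is a strategy $\pi_G$ with the following property. Let $\phi$ be any grounded partner who is*

1. *stationary, or*
2. *logit, or*
3. *$\epsilon$-greedy, where $H$ has distinct columns and either $\gamma=0$ or $\epsilon>0$.*

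*Then $V(\pi_G,\phi)\ge V(x,\phi)$ for every stationary strategy $x$. In case 3 with $H\ne G$, this is asserted for those $x$ to which Bob has a unique best reply.*

The strategy $\pi_G$ does not depend on Bob's prior, level, rule or parameters. The next theorem shows that the condition "$\gamma=0$ or $\epsilon>0$" cannot be removed beyond level one. Let $\mathcal C(k,\gamma,\epsilon)$ consist of the grounded partners of level at most $k$, in the hierarchy where every player above level 0 is $\epsilon$-greedy with payoffs $G$ and discount factor $\gamma$. Call this class *learnable* if some strategy has no adaptive regret against all its members, with respect to the fixed-action experts.

**Theorem 4.3.** *The class $\mathcal C(k,\gamma,\epsilon)$ is learnable in every fully cooperative game with distinct columns if and only if $k\le1$, or $\gamma=0$, or $\epsilon>0$.*

### 4.2 Regular Partners

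Our positive results follow from a theorem that allows history-dependent experts and does not require Bob to optimize anything.

A strategy $e$ has *period* $p$ if $e|h=e$ whenever $p$ divides $|h|$. It may react arbitrarily to Bob within a period. Its *commitment value* is $\mu_e=\mathrm E_{e,\phi^e}[\bar G_p]$. An *expert list* is a sequence $E=(e_1,e_2,\dots)$ in which $e_i$ has period $O(i)$. Repetitions are allowed. We write $\mu_i=\mu_{e_i}$. Let $e^{[m]}$ be the strategy that at each stage plays uniformly with probability $1/m$, and otherwise follows $e$.

**Definition 4.4.** The partner $\phi^\rho$ is *regular* for $E$ if there are constants $C\ge1$, $\alpha,\beta\in(0,1)$ and $\gamma\in[0,1)$ such that:

- **(R1)** $L_\rho(h)\ge\exp(-Cn^\alpha)\,L_{e_i^{[m]}}(h)$ for all $n\ge1$, $h\in\mathcal H_n$ and $1\le i,m\le n$.
- **(R2)** $\|F(\sigma)-F(e_i|h)\|\le Ci^C D^\gamma(\sigma,e_i|h)$ for all $\sigma$, $i$ and $h$.
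- **(R3)** Either $\gamma=0$, or $F(\sigma)(b)\ge\beta$ for all $\sigma$ and $b$.

Thus Bob does not dismiss noisy versions of the experts, his choice is stable near each expert, and he is myopic or noisy. Taking $m=1$ in (R1) shows that $L_\rho>0$, so Bayes' rule always applies. The following proposition is proved in Appendix A.

**Proposition 4.5.**

1. *A grounded prior satisfies (R1) for every list of stationary experts.*
2. *A logit rule satisfies (R3), and there is $C$ such that $\|F(\sigma)-F(\sigma')\|\le CD^\gamma(\sigma,\sigma')$ for all $\sigma,\sigma'$.*
3. *Let $\Gamma(x)$ be the gap between the two largest entries of $H(x,\cdot)$. If $\Gamma(x)>0$, a greedy rule satisfies $\|F(\sigma)-F(x)\|\le 2D^\gamma(\sigma,x)/\Gamma(x)$ for all $\sigma$.*

**Theorem 4.6.** *For every $G$ and expert list $E$ there is a strategy $\mathcal A_{G,E}$ such that, for every partner $\phi$ regular for $E$ and every $e\in E$, we have $V(e,\phi)=\mu_e$ and*
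$$r_T(\mathcal A_{G,E},e,\phi)\le O\!\left(\frac{(\log\log T)^3}{\log T}\right).$$
*The implied constant may depend on $E$, $e$ and $\phi$. In particular, $V(\mathcal A_{G,E},\phi)\ge\sup_i\mu_i$, and Alice has no adaptive regret.*

## 5. Learnability Results

### 5.1 The Evaluation Horizon

The first lemma turns a bound on likelihoods into a bound on Bob's forecasting errors, including his errors about how Alice would react to other actions. Its proof is in Appendix B.

**Lemma 5.1.** *Assume (R3) and $L_\rho>0$. There are $K_0$ and $\theta_0\in(0,\frac12]$, depending only on $\beta$ and $\gamma$, with the following property. Let $h\in\mathcal H_n$, $T>n$ and $y\ge1/T$. If $L_{\sigma|h}(h')\le \exp(yT)L_{\rho|h}(h')$ for all $h'\in\mathcal H_{T-n}$, then*
$$\mathrm E_{\sigma,\phi^\rho}\Big[\sum_{t=n}^{T-1}D^\gamma(\rho|h_t,\sigma|h_t)\ \Big|\ h\Big]\le K_0Ty^{\theta_0}.$$

Here conditioning on $h$ means starting play from $h$, whether or not $\sigma$ could have produced it. We now show that regular partners have a linear evaluation horizon.

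**Lemma 5.2.** *If $\phi=\phi^\rho$ is regular for $E$, there are $K\ge2$ and $\theta\in(0,\frac12]$ such that, for all $i$, $h\in\mathcal H_n$ and $T>n$,*
$$\mathrm E_{e_i,\phi}\left[\ \Big|\frac1T\sum_{t=n+1}^T\big(G(a_t,b_t)-\mu_i\big)\Big|\ \middle|\ h\right]\le Ki^K\Big(\frac{n+1}{T}\Big)^{\theta}.$$

*Proof.* Write $e=e_i$, let $p$ be its period, and put $\kappa=(n+1)/T\ge1/T$. If $T<i$ or $\kappa>\frac12$, the right side is at least 1 and there is nothing to prove. Otherwise let $m=\lceil1/\kappa\rceil$, so that $2\le m\le T$.

The strategy $e^{[m]}$ gives every action probability at least $1/(m|A|)$, and at least $1-1/m$ times its probability under $e$. For $h'\in\mathcal H_{T-n}$, condition (R1) therefore gives
$$L_{\rho|h}(h')\ge L_\rho(hh')\ge \exp(-CT^\alpha)\,(m|A|)^{-n}\,(1-1/m)^{T}\,L_{e|h}(h').$$
The negative logarithm of the coefficient of $L_{e|h}(h')$ is at most
$$T\big[C\kappa^{1-\alpha}+\kappa\log(2|A|/\kappa)+2\kappa\big]\le C_1T\kappa^{1-\alpha}$$
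for a constant $C_1\ge1$. Apply Lemma 5.1 with $y=C_1\kappa^{1-\alpha}$, and then (R2). With $\theta=(1-\alpha)\theta_0$ and a constant $C_2$, we obtain
$$\mathrm E\sum_{t=n}^{T-1}\|\phi(h_t)-\phi^e(h_t)\|\le C_2i^CT\kappa^\theta. \tag{3}$$

The stages $n+1,\dots,T$ consist of at most $T/p$ complete periods and at most $2p$ other stages. Let $Y_l$ be the total payoff in the $l$th complete period, and let $\bar Y_l$ be its conditional mean at the start of that period. Against $\phi^e$, this mean would be exactly $p\mu_i$. Hence (1) and (3) give
$$\mathrm E\sum_l|\bar Y_l-p\mu_i|\le pC_2i^CT\kappa^\theta.$$
The variables $Y_l-\bar Y_l$ are martingale differences bounded by $p$, so $\mathrm E|\sum_l(Y_l-\bar Y_l)|\le\sqrt{pT}$. The left side of the lemma is thus at most
$$2p/T+\sqrt{p/T}+pC_2i^C\kappa^\theta\le p\,(3+C_2i^C)\,\kappa^\theta .$$
Since $p=O(i)$, the result follows. $\square$

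In particular, $e_i$ has long-run value $\mu_i$ after every history. Regular partners are therefore open-ended in the sense of Loftin and Oliehoek.

### 5.2 Randomly Timed Trials

The strategy $\mathcal A_{G,E}$ runs trials $j=1,2,\dots$, and follows $e_1$ until the first one begins. Trial $j$ is defined as follows.

1. Draw $U_j$ uniformly from $\{4^j,\dots,2\cdot4^j-1\}$, privately and independently. Put $s_{j,i}=2^{U_j+ij^2}$ for $0\le i\le j$.
2. For $i=1,\dots,j$, follow $e_i$ in stages $s_{j,i-1}+1,\dots,s_{j,i}$. Let $\hat\mu_{j,i}$ be the average payoff in those stages.
3. Let $I_j$ be the least index maximizing $\hat\mu_{j,i}$. Follow $e_{I_j}$ through stage $s_{j+1,0}$.

Since $j^3\le4^j$, we have $s_{j,j}+1\le2^{3\cdot4^j}<2^{4^{j+1}}\le s_{j+1,0}$. The trials therefore do not overlap.

*Proof of Theorem 4.6.* Condition on the whole sequence $U=(U_j)$. All switching times are then fixed, and Lemma 5.2 applies from the history at each of them. Put
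$$\eta_j=Kj^K2^{\theta(1-j^2)}.$$
Each phase $(n,T]$ of trial $j$ has $(n+1)/T\le2^{1-j^2}$ and $T-n\ge T/2$. So $\mathrm E[\,|\hat\mu_{j,i}-\mu_i|\mid U]\le2\eta_j$ for $i\le j$, and
$$\mathrm E\big[\max_{i\le j}\mu_i-\mu_{I_j}\mid U\big]\le2\,\mathrm E\big[\max_{i\le j}|\hat\mu_{j,i}-\mu_i|\mid U\big]\le4j\eta_j. \tag{4}$$

Now fix a large $T$, and let $j\ge2$ satisfy $4^j\le\log_2T<4^{j+1}$. Call $T$ *disturbed* if $s_{j,0}<T<2^{j^2}s_{j,j}$. This requires $U_j<\log_2T<U_j+j^3+j^2$, so it has probability at most $2j^3/4^j$. If $T$ is not disturbed, there are two cases.

- If $T\le s_{j,0}$, Alice has followed expert $I=I_{j-1}$ since stage $n=s_{j-1,j-1}$. Here $(n+1)/T\le2^{-4^{j-1}}\le2^{1-j^2}$.
- If $T\ge2^{j^2}s_{j,j}$, she has followed expert $I=I_j$ since stage $n=s_{j,j}$. Again $(n+1)/T\le2^{1-j^2}$.

In both cases, Lemma 5.2 and (4) give
$$\mathrm E[\bar G_T\mid U]\ge\mathrm E[\mu_I\mid U]-\frac nT-\eta_j\ge\max_{i<j}\mu_i-4j(\eta_{j-1}+\eta_j)-2^{1-j^2}-\eta_j .$$
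The error terms are $o(4^{-j})$. Averaging over $U$ yields
$$\mathrm E[\bar G_T]\ge\max_{i<j}\mu_i-O(j^3/4^j).$$
We have $j^3/4^j=O((\log\log T)^3/\log T)$. Finally, Lemma 5.2 with $n=0$ gives $\mathrm E_{e_i,\phi}[\bar G_T]=\mu_i+O(T^{-\theta})$ for each fixed $i$, which completes the proof. $\square$

### 5.3 Proof of Theorem 4.2

Let $\pi_G$ draw $x_1,x_2,\dots$ independently and uniformly from $\Delta(A)$, and run $\mathcal A_{G,E}$ with $E=(x_i)$. Drawing the experts at random keeps them away from Bob's unknown points of indifference.

We claim that $\phi$ is almost surely regular for $E$. A stationary partner is represented by a constant rule, any grounded prior and $\gamma=0$, and so is regular. Logit partners are covered by Proposition 4.5.

For a greedy partner, (R1) follows from Proposition 4.5 and (R3) holds by assumption. Because $H$ has distinct columns, each difference $H(x,b)-H(x,b')$ with $b\neq b'$ is a nonzero linear function of $x$. At a uniform point of the simplex it is either a nonzero constant or has bounded density. Thus $\Pr\{\Gamma(x_i)\le s\}=O(s)$. By the Borel–Cantelli lemma, $\inf_i i^2\Gamma(x_i)>0$ almost surely. Proposition 4.5 then gives (R2), with a constant depending on the draw. This proves the claim.

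Put $f(x)=G(x,F(x))$, the commitment value of $x$. Theorem 4.6 and Fatou's lemma give
$$V(\pi_G,\phi)\ge\mathrm E\big[\sup_if(x_i)\big].$$
Fix $x$, with $\Gamma(x)>0$ in the greedy case. By Proposition 4.5 and (2), $f$ is continuous at $x$. The $x_i$ are almost surely dense, so $V(\pi_G,\phi)\ge f(x)$. Theorem 4.6 for the list $(x,x,\dots)$ shows that $f(x)=V(x,\phi)$.

It remains to treat a greedy partner with $H=G$ and $\Gamma(x)=0$. For every $x$,
$$V(x,\phi)\le(1-\epsilon)\max_bG(x,b)+\frac{\epsilon}{|B|}\sum_bG(x,b).$$
The right side is continuous in $x$ and equals $f$ on the dense set $\{\Gamma>0\}$. It is therefore at most $V(\pi_G,\phi)$. $\square$

## 6. Impossibility Results

### 6.1 The Cost of Learning

The slow rate in Theorem 4.6 is forced by levels 0 and 1 alone, in a game with known common payoffs.

**Theorem 6.1.** *In Example 1, suppose that $\pi$ has no adaptive regret against every $\phi_m$, with respect to $\{a^1,a^2\}$. Then, against the stationary partner $b^1$,*
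$$\liminf_{T}\bar G_T\le\tfrac13\quad\text{almost surely,}\qquad\text{and}\qquad\sum_{k\ge1}r_{2^k}(\pi,a^1,b^1)=\infty .$$

*Proof.* Consider play against $b^1$, and let $Z=\sup_{t\ge0}(3N_t-t+2)$. The partner $\phi_m$ plays $b^1$ as long as $3N_t-t+2\le m$. Against $\pi$, he therefore plays $b^1$ forever with probability $\Pr\{Z\le m\}$, and
$$V(\pi,\phi_m)\le1-\tfrac12\Pr\{Z\le m\}.$$
Since $V(a^2,\phi_m)=1$ for every $m$, we must have $Z=\infty$ almost surely. Thus $N_t>t/3$ infinitely often. The first claim follows from $\bar G_t=\frac12(1-N_t/t)$.

If $N_t>t/3$ and $2^{k-1}<t\le2^k$, then $N_{2^k}/2^k>1/6$. Hence $\sum_kN_{2^k}/2^k=\infty$ almost surely. The second claim follows from $r_T(\pi,a^1,b^1)=\mathrm E[N_T]/(2T)$. $\square$

All these partners are regular for the fixed-action experts, and $V(a^1,b^1)=\frac12$. So Theorem 4.6 cannot hold for a deterministic strategy, or with an almost-sure guarantee on realized payoffs. Nor can its rate be replaced by $O\big(1/(\log T\,(\log\log T)^2)\big)$. In particular, any algorithm with polynomially decaying average regret against stationary partners fails against some $\phi_m$.

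### 6.2 Exact Partners at Level Two

**Theorem 6.2.** *For every $\gamma\in(0,1)$ there are a fully cooperative $3\times5$ game with distinct columns and a constant $c>0$ with the following property. With respect to the fixed-action experts, any strategy that has no adaptive regret against stationary partners has adaptive regret at least $c$ against some member of $\mathcal C(2,\gamma,0)$.*

Put $g=24/\gamma$ and $M=1+(g+2)/(1-\gamma)$, and consider the game

| | $b^1$ | $b^2$ | $c^0$ | $c^1$ | $c^2$ |
|---|---|---|---|---|---|
| $a^0$ | $0$ | $-10$ | $1-M$ | $-M$ | $-M$ |
| $a^1$ | $g+1$ | $g-9$ | $-M$ | $1-M$ | $-M$ |
| $a^2$ | $g$ | $g+2$ | $-M$ | $-M$ | $1-M$ |

An affine rescaling into $[0,1]$ changes no greedy choice, so we work with these numbers.

Any plan of Bob's that starts with some $c^j$ has discounted payoff at most $1-M+\gamma(g+2)/(1-\gamma)<0$. Playing $b^1$ forever gives at least 0. So an exactly optimizing Bob never plays $c^j$, and we may ignore continuation plans that do. These actions serve only to give level-1 versions of Alice a wide range of beliefs, as the next lemma shows. Its proof is in Appendix C.

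**Lemma 6.3.** *For every word $z\in A^m$, $m\ge1$, Alice has a $0$-greedy level-1 strategy $\sigma_z$ that behaves as follows while Bob uses only $b^1$ and $b^2$. In stage $t$ it plays $z_t$ if $t\le m$ and Bob has not yet played $b^2$. Otherwise it plays $a^0$.*

We will mix these strategies so that they explain Alice's actual behavior better than the stationary strategies do. Bob then expects $b^2$ to be punished, and never finds out otherwise.

*Proof of Theorem 6.2.* Let $\pi$ have no adaptive regret against the stationary partner $b^1$. Let $P$ be the law of Alice's action sequence against that partner. Let $\xi$ be the law of her action sequence under the uniform prior on stationary strategies. Thus $\xi(a\mid z)=(N_a(z)+1)/(|z|+3)$, where $N_a(z)$ counts the occurrences of $a$ in $z$. Fix $\zeta\in(0,\frac12)$.

**Step 1: Alice does not look stationary.** Against $b^1$, every action other than $a^1$ loses at least 1. The expected frequency of these actions under $P$ therefore tends to zero. By Fatou's lemma, their frequency has limit inferior zero $P$-almost surely. Under $\xi$ it almost surely has a positive limit. So $P$ and $\xi$ are mutually singular, and the martingale theorem for likelihood ratios (Durrett, 2019, Section 4.3) gives
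$$X_t:=\sqrt{\xi(a_1\dots a_t)/P(a_1\dots a_t)}\longrightarrow0\qquad P\text{-almost surely.}$$
Also, $P$ gives probability zero to playing $a^2$ forever. Choose $n_0$ so that the word $z^*$ consisting of $n_0$ copies of $a^2$ has $P(z^*)\le\zeta$.

**Step 2: Bob's prior.** Define a law $\lambda$ on action sequences by
$$\lambda(a\mid z)=\tfrac12\xi(a\mid z)+\tfrac12P(a\mid z),$$
choosing $P(\cdot\mid z)$ arbitrarily when $P(z)=0$. Make one exception: at the word consisting of $n_0-1$ copies of $a^2$, move the probability of $a^2$ to $a^1$. Then $\lambda(z^*)=0$. The arithmetic–geometric mean inequality gives
$$\lambda(z)\ge\sqrt{\xi(z)P(z)}\quad\text{if $z$ does not begin with }z^*. \tag{5}$$
For every $z$ we also have
$$\lambda(a^2\mid z)\le\tfrac12\big(1+\xi(a^2\mid z)\big),\qquad1-\lambda(a^0\mid z)\ge\tfrac12\xi(a^2\mid z). \tag{6}$$

Choose integers $0=m_0<m_1<\cdots$ with $P\{\sup_{t>m_k}X_t>2^{-k}\}\le2^{-k}$ for $k\ge1$. Let a random length $\ell$ equal $m_k$ with probability $2^{-k}$, for $k\ge1$, and put $W_t=\Pr\{\ell\ge t\}$. Then $W_t=2^{-k}$ for $m_k<t\le m_{k+1}$, and $W_{t+1}\ge W_t/2$ for all $t$. By the Borel–Cantelli lemma, $\sup_tX_t/W_t$ is $P$-almost surely finite. We can therefore choose $w\in(0,1)$ so that, with $P$-probability at least $1-\zeta$,
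$$\frac{w}{1-w}\cdot\frac{X_t}{W_t}<\frac{1-\gamma}{2}\qquad\text{for all }t\ge0. \tag{7}$$

Bob's prior is as follows. With probability $w$, Alice follows a uniformly drawn stationary strategy. With probability $1-w$ she follows $\sigma_z$, where we draw $\ell$ and then draw $z\in A^\ell$ from $\lambda$. Let $\phi\in\mathcal C(2,\gamma,0)$ be the resulting partner.

**Step 3: Bob keeps playing $b^1$.** With $P$-probability at least $1-2\zeta$, Alice's action sequence satisfies (7), does not begin with $z^*$, and has only prefixes of positive $P$-probability. Let $z$ be a prefix of such a sequence, of length $t$, and suppose Bob has played only $b^1$ so far. We show that he plays $b^1$ again.

For a word $z'$, let $\Lambda(z')$ be its likelihood under the level-1 part of the prior when Bob plays only $b^1$. Then
$$\Lambda(z')\ge W_{|z'|}\,\lambda(z').$$
Equality holds if $z'$ ends in $a^1$ or $a^2$, because a strategy whose word has run out plays $a^0$. By (5) and (7), Bob's posterior odds of level 0 against level 1 satisfy
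$$\frac{w\,\xi(z)}{(1-w)\Lambda(z)}<\frac{1-\gamma}{2}. \tag{8}$$

Consider any plan that starts with $b^2$ and avoids the actions $c^j$. We bound its expected discounted gain over playing $b^1$ forever. Conditional on level 0, Alice does not react to Bob, so the gain is at most $2/(1-\gamma)$.

Now condition on level 1. Put $q=\xi(a^2\mid z)$. By (6), Alice plays $a^2$ in the current stage with probability
$$u=\frac{\Lambda(za^2)}{\Lambda(z)}\le\lambda(a^2\mid z)\le\frac{1+q}2 .$$
The gain in this stage is $2u-10(1-u)$. In every later stage the plan earns at most 0, since Alice plays $a^0$. Playing $b^1$ forever earns at least 0 in every stage, and at least $g$ whenever Alice avoids $a^0$. Under that alternative, the probability that she plays $a^2$ now and avoids $a^0$ in the next stage is
$$u\,\frac{W_{t+2}}{W_{t+1}}\big(1-\lambda(a^0\mid za^2)\big)\ge\frac u4\,\xi(a^2\mid za^2)\ge\frac{uq}4 .$$
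Since $\gamma g=24$, the total gain conditional on level 1 is at most
$$12u-10-6uq\le3(1+q)(2-q)-10<-1 .$$
Together with (8), this bounds the overall gain by a negative number that does not depend on the plan. Bob therefore plays $b^1$.

By induction, and by coupling with play against the stationary partner, $\phi$ plays $b^1$ forever against $\pi$ with probability at least $1-2\zeta$. Hence $V(\pi,\phi)\le g+1+2\zeta$.

**Step 4: an expert does better.** Suppose that Alice always plays $a^2$. Since $\lambda(z^*)=0$, after $n_0$ stages she has contradicted every level-1 strategy to which Bob gave positive mass. From then on he replies myopically to the forecast $\xi$, which converges to $a^2$. He eventually plays $b^2$ in every stage, so $V(a^2,\phi)=g+2$.

The adaptive regret of $\pi$ is thus at least $1-2\zeta$ before rescaling. Taking $\zeta=\frac14$ proves the theorem. $\square$

### 6.3 Proof of Theorem 4.3

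If $\gamma=0$ or $\epsilon>0$, Theorem 4.2 applies with $H=G$. If $k\le1$, each partner coincides with his $\gamma=0$ counterpart, and it applies again. In the remaining case, the class contains $\mathcal C(2,\gamma,0)$ with $\gamma>0$, including the stationary partners. It is not learnable in the game of Theorem 6.2. $\square$

## 7. Computational Rationality

The other proposal of Loftin and Oliehoek is that Bob uses a smallest finite-state machine among the best responses to his belief, under long-run average payoffs. If machines may output mixed actions and size counts states, this alone does not make learning possible.

**Example 2.** We modify their grim-trigger example. Let the common payoff matrix, before rescaling, have rows $(2,0,\frac32)$ and $(0,2,\frac32)$. Bob thinks it equally likely that Alice always plays $a^1$, or that she plays $a^2$ once and then uniformly. The two-state machine that plays $b^1$ until it sees $a^2$, and then $b^3$ forever, is optimal against both. No one-state machine is. Its mirror image is likewise a smallest best response to the mirrored belief. Alice's first action triggers one of these two machines with probability at least $\frac12$, and her adaptive regret against that machine is at least $\frac14$.

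A preference for simplicity does help when it is placed in Bob's *beliefs*. Call a prior a *simplicity prior* if, for some $c$, it gives mass at least $\exp(-c\ell^c)$ to every finite-state machine with rational output probabilities whose table takes $\ell$ bits. The rest of the prior is again arbitrary.

Let $E^*$ be the list in which $e_i$ is the periodic strategy with rational probabilities whose table is encoded by the binary digits of $i$. If these digits encode no table, let $e_i$ play uniformly. Every rational periodic strategy occurs in $E^*$.

**Theorem 7.1.** *Let $\rho$ come from a simplicity prior. Let $F$ satisfy (R3) and $\|F(\sigma)-F(\sigma')\|\le CD^\gamma(\sigma,\sigma')$ for all $\sigma,\sigma'$, as every logit rule does. Then*
$$V(\mathcal A_{G,E^*},\phi^\rho)\ge\sup_\sigma V(\sigma,\phi^\sigma),$$
*where the supremum is over all strategies of the repeated game. Moreover, $V(\mathcal A_{G,E^*},\phi^\rho)\ge V(\sigma,\phi^\rho)$ for every strategy $\sigma$ of positive prior mass.*

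Thus Alice earns as much as if she knew Bob's rule and could announce a binding commitment to any strategy.

*Proof.* For $i,m\le n$, the strategy $e_i^{[m]}$ is a machine whose table has length polynomial in $\log(2n)$. So (R1) holds, and $\phi^\rho$ is regular for $E^*$. By Theorem 4.6, Alice's value is at least $\mu^*=\sup_i\mu_i$. By (2), the commitment value of a strategy of period $p$ is continuous in its finitely many probabilities. Hence $\mu_e\le\mu^*$ for every periodic $e$.

Let $v_p=\sup_\sigma\mathrm E_{\sigma,\phi^\sigma}[\bar G_p]$. Given $\sigma$, let $e$ be the strategy of period $p$ that agrees with it in the first $p$ stages. For $|h|=t<p$, we have $D^\gamma(\sigma|h,e|h)\le\gamma^{p-t}/(1-\gamma)$. By (1), the expected payoffs in stage $s\le p$ under $(\sigma,\phi^\sigma)$ and $(e,\phi^e)$ differ by at most $C\gamma^{p-s+1}/(1-\gamma)^2$. Summing over $s$ gives
$$v_p\le\mu^*+\frac{C}{(1-\gamma)^3\,p}. \tag{9}$$
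Letting $p\to\infty$ proves the first claim.

If $\sigma$ has prior mass $w>0$, then $L_\sigma\le L_\rho/w$. Lemma 5.1, with $n=0$ and $y=\max\{1,\log(1/w)\}/T$, gives
$$\mathrm E_{\sigma,\phi^\rho}\sum_{t<T}\|\phi^\rho(h_t)-\phi^\sigma(h_t)\|=o(T).$$
Divide time into blocks of length $p$. From any history, a block played against $\phi^\sigma$ has expected total payoff at most $pv_p$. Applying (1) in each block gives $V(\sigma,\phi^\rho)\le v_p$ for every $p$. By (9), $V(\sigma,\phi^\rho)\le\mu^*$. $\square$

## 8. Conclusion

Rational adaptation makes it possible to learn to cooperate. Alice needs no bound on her partner's memory or depth of reasoning, and he need not have a correct model of her. It suffices that he does not dismiss the simple strategies she might settle on, that his choices are stable near them, and that he either ignores the future or occasionally tests his beliefs about it. The guarantee is necessarily slow. Faster rates require an assumption that excludes Example 1, such as a known bound on the strength of the partner's prior.

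## Appendix A. Proof of Proposition 4.5

**Part 1.** Fix $x\in\Delta(A)$ and $h\in\mathcal H_n$. Every $x'\in\Delta(A)$ within sup-norm distance $1/((n+1)|A|)$ of $x^{[n+1]}$ satisfies $x'\ge(1-\frac1{n+1})x$ coordinatewise. For such $x'$ we have $L_{x'}(h)\ge L_x(h)/3$. Therefore
$$L_\rho(h)\ge\frac c3\big((n+1)|A|\big)^{-c'}L_x(h).$$
This holds uniformly in $x$, and each $e_i^{[m]}$ is stationary. So (R1) holds with $\alpha=\frac12$.

**Part 2.** For fixed $\psi$, the $t$th bracket in the definition of $Q$ is a function of $h_t$ with values in $[0,R]$, where $R=1+\tau\log|B|$. Its expectations under $\sigma$ and $\sigma'$ differ by at most $RD_t(\sigma,\sigma')$. Summing over $t$ and taking suprema gives
$$|Q(\sigma,b)-Q(\sigma',b)|\le RD^\gamma(\sigma,\sigma'). \tag{10}$$
The softmax map is Lipschitz, which gives the bound on $F$. Since $0\le Q\le R/(1-\gamma)$, all logit probabilities are bounded away from zero.

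**Part 3.** For stationary $x$, the difference $Q(x,b)-H(x,b)$ does not depend on $b$. If $D^\gamma(\sigma,x)<\Gamma(x)/2$, then (10) with $R=1$ shows that $Q(\sigma,\cdot)$ and $Q(x,\cdot)$ have the same unique maximizer, so $F(\sigma)=F(x)$. Otherwise the claimed bound is at least 1. $\square$

## Appendix B. Proof of Lemma 5.1

Since $D^\gamma\le1/(1-\gamma)$, we may assume $y\le1$. Write $\phi=\phi^\rho$, and take all expectations under $(\sigma,\phi)$ starting from $h$. Let $k_t=\mathrm E\,\mathrm{KL}(\sigma(h_t)\,\|\,\rho(h_t))$. By the chain rule, with $h'$ the random continuation,
$$\sum_{t=n}^{T-1}k_t=\mathrm E\log\frac{L_{\sigma|h}(h')}{L_{\rho|h}(h')}\le yT. \tag{11}$$

If $\gamma=0$, then $D^\gamma(\rho|h_t,\sigma|h_t)=\|\rho(h_t)-\sigma(h_t)\|$. Pinsker's inequality and Cauchy–Schwarz bound the required expectation by $T\sqrt y$.

Suppose now that $\gamma>0$, so that $\phi$ gives each action probability at least $\beta$. For any strategies $\sigma_1,\sigma_2,\psi$,
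$$\|P^d_{\sigma_1,\psi}-P^d_{\sigma_2,\psi}\|=\frac12\sum_{f\in\mathcal H_{d-1}}\sum_{a\in A}L_\psi(f)\,\big|L_{\sigma_1}(f)\sigma_1(a\mid f)-L_{\sigma_2}(f)\sigma_2(a\mid f)\big|,$$
where $L_\psi(f)$ is the product of Bob's action probabilities along $f$. This factor is at most 1 for every $\psi$, and at least $\beta^{d-1}$ for $\psi=\phi|h_t$. Hence
$$D_d(\rho|h_t,\sigma|h_t)\le\beta^{1-d}\,\big\|P^d_{\sigma|h_t,\,\phi|h_t}-P^d_{\rho|h_t,\,\phi|h_t}\big\| .$$

For $t\le T-d$, the expected relative entropy of the first of these laws with respect to the second is $k_t+\dots+k_{t+d-1}$. By (11), these quantities sum over $t$ to at most $dyT$. There are fewer than $d\le dyT$ remaining values of $t$, each contributing at most 1. Pinsker's inequality and Cauchy–Schwarz now give
$$\frac1T\,\mathrm E\sum_{t=n}^{T-1}D_d(\rho|h_t,\sigma|h_t)\le\beta^{1-d}\sqrt{dy}+dy .$$

Since $D_d$ is nondecreasing in $d$ and at most 1, we have $D^\gamma\le(D_d+\gamma^d)/(1-\gamma)$. Choose
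$$d=1+\left\lfloor\frac{\log(1/y)}{4\log(1/\beta)}\right\rfloor .$$
Then $\beta^{1-d}\le y^{-1/4}$, $\gamma^d\le y^{\log\gamma/(4\log\beta)}$ and $d=O(1+\log(1/y))$. The lemma follows with $\theta_0=\min\{\frac15,\frac{\log\gamma}{4\log\beta}\}$. $\square$

## Appendix C. Proof of Lemma 6.3

Put $z_{m+1}=a^0$, and let $\eta>0$ be small. Set $q_m=1$, and $q_s=m^2+2$ for $s<m$. For $s=0,\dots,m$, let $j(s)$ be the index with $z_{s+1}=a^{j(s)}$. Define a stationary strategy $y_s$ for Bob by
$$y_s(b^1)=\eta^{2(m+1-s)},\qquad y_s(b^2)=\eta^{q_s},\qquad y_s(c^j)=\eta\ \text{ for }j\ne j(s).$$
The remaining probability, at least $1-4\eta$, goes to $c^{j(s)}$. Alice's prior gives $y_s$ weight proportional to $\eta^{s^2}$. Every $y_s$ is fully mixed, so her posterior is always defined.

After Bob has played $b^1$ exactly $u$ times, $b^2$ exactly $v$ times and nothing else, the posterior weight of $y_s$ is proportional to
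$$\eta^{(s-u)^2+vq_s}.$$
If $v=0$, the exponent has the unique minimizer $s^*=\min\{u,m\}$. If $v\ge1$, its unique minimizer is $s^*=m$. Indeed, for $s<m$ we have $(s-u)^2-(m-u)^2\ge-m^2$, while $v(q_s-q_m)\ge m^2+1$.

The exponents are integers, so $y_{s^*}$ has posterior probability at least $1/(1+m\eta)$. As $\eta\to0$, Alice's forecast therefore converges to the point mass on $c^{j(s^*)}$, uniformly in $u$ and $v$. The unique best reply to that action is $z_{s^*+1}$. A level-1 player acts myopically, so for small enough $\eta$ she plays $z_{s^*+1}$ at every such history. This is the behavior required of $\sigma_z$. $\square$
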